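# A Space Lower Bound for Observer-Specified Memory Reclamation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Wolff verify lock-free data structures by replacing the safe memory reclamation (SMR) algorithm with an observer automaton. If the observer supports elision, most memory reuse can then be ignored. The framework was developed for hazard pointers and epochs. Its authors expect it to extend to most other SMR algorithms, and sketch an extension to reference counting.

We prove a limit on such extensions. Our example is a table of immutable snapshots in which cells have two pointers and readers announce themselves only through SMR calls. Fix any observer that supports elision. Fix any memory-safe placement of SMR calls that uses polylogarithmically many calls per operation and constantly many to release a snapshot. Then there is a sequence of at most $N$ operations after which only $\mathrm{polylog}\,N$ cells are reachable, yet every implementation of the observer has left $N/\mathrm{polylog}\,N$ cells unreclaimed. The bound fails if cells have one pointer, and it fails if elision support is dropped.

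## 1 Introduction

A lock-free data structure cannot free a cell as soon as it removes it, because other threads may still be reading the cell. It hands the cell to a safe memory reclamation (SMR) algorithm, which frees it later. SMR algorithms differ widely in how much memory they hold back. At one end, epochs [Fraser 2004] let a single slow thread stop all reclamation. At the other end, reference counting frees a cell of an acyclic heap once it becomes unreachable.

Meyer and Wolff [2019] made data structures with SMR amenable to automatic verification in two steps. First, they replace the SMR algorithm with an *observer*, a finite automaton with read-only variables that watches the SMR calls and forbids certain frees. Second, they reduce memory reuse to one address. Among the premises of the second step is that the observer *supports elision*. In particular, freeing one cell must not enable the free of another.

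Both steps are parametric in the observer, so it is natural to ask which algorithms they cover. Meyer and Wolff expect most published ones to fit. For reference counting, their Appendix B offers two routes. One moves the counters into the data structure, where they have to be verified together with it. The other keeps the decoupling: the data structure reports its pointer updates through SMR calls, and an observer tracks them.

In this paper we show that the second route is incompatible with elision support. We consider a wait-free table of immutable snapshots whose readers communicate only through SMR calls. We allow any SMR interface and let the data structure report any information it can compute, subject to a bound on the number of calls. We prove that the unreclaimed memory can still exceed every polynomial in the reachable memory. The cause lies in the specification language. An observer must justify each forbidden free with a few guessed values, and so few values cannot certify reachability even approximately.

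Our contributions are the following. Here $k$ is the number of observer variables and $c$ bounds the number of SMR events per operation.

- **§4** shows that a sizable part of what an observer forbids can be recovered from a small part of the history.
- **§5** constructs heaps that defeat such recovery and proves two lower bounds. The first is the one from the abstract. The second concerns $P$ readers and at most $M$ cells in the table at a time. For a fixed observer, polylogarithmic $c$, and calls that do not depend on earlier contents once the table has been emptied, the observer can be made to forbid freeing $PM/\mathrm{polylog}(PM)$ cells.
- **§6** gives upper bounds in the same model. The policy of hazard eras matches the second bound up to the polylogarithmic factor. The depth up to which snapshots can be protected exactly is $\Theta(k\log c)$, for $k\ge3$, observers of size $O(k)$, and $k\log N\le c\le N^{\varepsilon/k}$. The first bound needs both the second pointer and the assumption on the observer.

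We explain the results on the example in §2 and fix the model in §3. Related work is in §7 and open problems are in §8.

## 2 The Lower Bound on an Example

Figure 1 shows the data structure we use throughout. One writer builds immutable binary structures, which may share cells, and publishes them in slots. A reader opens a slot, queries the resulting *snapshot* for as long as it likes, and closes it. This pattern underlies multiversion systems built from functional data structures [Ben-David et al. 2019].

```
struct Node { Node* left; Node* right; };    // immutable
shared Node* Slot[];                         // initially NULL
threadlocal Node* root;

// writer
void cons(i, j, l) { Slot[i] = new Node(Slot[j], Slot[l]); }
void clear(i)      { Slot[i] = NULL; }

// readers
void open(i) { root = Slot[i]; }
void close() { root = NULL; }
bool contains(path) {
  Node* cur = root;
  for (dir in path) if (cur != NULL) cur = dir ? cur->right : cur->left;
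  return cur != NULL;
}
```
*Figure 1. The snapshot table, without SMR calls.*

To reclaim memory, we have to add SMR calls. With hazard pointers [Michael 2002], `open` could protect every cell of the snapshot. This wastes no memory but takes one call per cell. With hazard eras [Ramalhete and Correia 2017], one call protects everything that is currently in the table. This is cheap, but a tiny snapshot may hold back a huge table. Reference counting is both cheap and precise.

One may hope to get both from an observer by reporting more. The writer could announce edges, shortcuts, or hashes of descendants, or it could periodically emit a whole reachability index. None of this helps.

**Theorem 2.1 (Proven by Theorem 5.4).** *Fix an observer that supports elision. Add SMR calls to Figure 1 such that the result is memory safe and readers communicate only through these calls. Assume that, among the first $N$ operations, each makes $\mathrm{polylog}\,N$ calls (amortized for the writer) and `close` makes $O(1)$ calls. Then some sequence of at most $N$ operations leaves $\mathrm{polylog}\,N$ cells reachable and $N/\mathrm{polylog}\,N$ cells unreclaimed, in every implementation of the observer.*

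The idea is as follows. The writer builds a shallow random heap with $n$ sources and $n$ sinks. A reader opens a source $x$, and the writer clears all slots. Consider the pairs $(x,y)$ for which the observer now forbids freeing sink $y$. By memory safety, they include all pairs such that $x$ reaches $y$.

Each forbidden pair is witnessed by a valuation of the observer's variables. We group the values so that many pairs have witnesses in the same few groups. We then keep only the events that mention these groups and summarize the rest by their effect on the automaton. The resulting *sketch* is much shorter than a description of one layer of the heap. It still determines a set of forbidden pairs that covers a noticeable fraction of all source-to-sink paths.

In our random heap, a set with so short a description can cover that many paths only by containing a comparable fraction of *all* pairs. Hence some source holds back many sinks, although it reaches few.

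## 3 Instrumented Programs and Observers

We recall what we need from Meyer and Wolff [2019] and define what it means to add SMR calls to Figure 1. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

*Observers.* Threads, addresses, and data are *values* from a countably infinite set. An *event* $f(\bar v)$ consists of a type and a tuple of values. SMR calls, their returns, and frees are events. A *history* is a finite sequence of events.

An *observer* $\mathcal O$ is a nondeterministic finite automaton with $k\ge1$ variables. Each transition carries an event type and a guard, which is a Boolean combination of equalities among the variables and the event's parameters. A valuation of the variables is guessed at the start and never changes. The specification $\mathcal S(\mathcal O)$ consists of the histories that are accepted under no valuation. The *size* of $\mathcal O$ is a number $s\ge2$ that bounds its number of locations, variables, event types, and parameters per event.

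When a data structure is verified against $\mathcal O$, address $a$ may be freed after history $h$ if $h.\mathtt{free}(a)\in\mathcal S(\mathcal O)$. An SMR algorithm *implements* $\mathcal O$ if all its histories lie in $\mathcal S(\mathcal O)$.

Elision support consists of three conditions. The third requires $\mathcal F(h.\mathtt{free}(a),a')=\mathcal F(h,a')$ for $a\ne a'$. Here $\mathcal F(h,a')$ is the set of histories $g$ that free at most $a'$ and satisfy $h.g\in\mathcal S(\mathcal O)$. We use only the following immediate consequence.

**Definition 3.1 (Independent Frees).** An observer has *independent frees* if the following holds for all $a\neq a'$, all $h$, and all $g$ without frees. If $h.\mathtt{free}(a)$ and $h.\mathtt{free}(a).g.\mathtt{free}(a')$ are in $\mathcal S(\mathcal O)$, then so is $h.g.\mathtt{free}(a')$.

*Workloads.* A *workload* is a finite sequence of `cons`, `clear`, `open`, and `close` operations in which every reader alternates between `open` and `close`. Operations do not overlap. The address of the $i$-th allocation is fixed in advance, and no address is reused. These conventions restrict the adversary, so our lower bounds carry over to the full semantics.

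A cell is *live* if it can be reached from a slot. A reader's *snapshot* is the set of cells that can be reached from its `root`. A cell is *reachable* if it is live or belongs to a snapshot. A cell that stops being live never becomes live again, and likewise for being reachable. The *depth* of a snapshot is the number of cells on its longest path. A snapshot of depth $D$ has fewer than $2^D$ cells.

**Definition 3.2 (Instrumentation).** An *instrumentation* assigns to every operation of every workload a finite sequence of events without frees. For a writer operation, the sequence is a function of the writer's operations up to and including this one. For an operation of a reader, it is a function of the operations of the writer and of that reader up to and including this one.

The functions are arbitrary. So the definition covers extra fields in cells, shared variables maintained by the writer, unbounded private state, and calls that name slots. It excludes readers that inform other threads by means other than SMR calls. Some restriction of this kind is necessary, since otherwise the data structure could count references by itself.

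An instrumentation has *overhead* $c\ge1$ *up to length* $N$ if, in every workload of length at most $N$, each reader operation emits at most $c$ events and the writer's operations emit at most $c$ events on average.

One of our results needs a further property. Let $W$ and $W'$ be workloads with equally many operations and equally many allocations that both end with all slots `NULL`. An instrumentation is *forgetful* if, for all such $W$ and $W'$, any continuation by the writer and by new readers emits the same events after $W$ as after $W'$.

*Runs.* The *trace* of a workload lists its operations, each followed by its events. The observer sees only the events. A *run* arises from the trace by inserting frees such that the history of every prefix ending in a free is in $\mathcal S(\mathcal O)$. Addresses that the workload has yet to allocate are not freed. Every execution of the workload with an implementation of $\mathcal O$ yields a run.

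**Definition 3.3 (Safety, Pinned Cells).** An instrumentation is *safe* for $\mathcal O$ if no run frees a cell while it is reachable. An allocated cell $a$ is *pinned* after a prefix of the trace with history $h$ if $h.\mathtt{free}(a)\notin\mathcal S(\mathcal O)$.

Safety is necessary for the absence of unsafe accesses, because readers can dereference every reachable cell. Under a safe instrumentation, reachable cells are pinned. Pinning refers to the trace, which has no frees. With independent frees, it constrains all runs.

**Lemma 3.4.** *Let $\mathcal O$ have independent frees. If a run frees $a$ for the first time after some prefix of the trace, then $a$ is not pinned after that prefix.*

*Proof.* The history of the run up to this free is $g_0.\mathtt{free}(a_1).g_1\cdots\mathtt{free}(a_j).g_j.\mathtt{free}(a)$, where the $g_i$ contain no frees and $a_i\ne a$. Apply Definition 3.1 to delete $\mathtt{free}(a_j),\dots,\mathtt{free}(a_1)$ in this order. We get $g_0\cdots g_j.\mathtt{free}(a)\in\mathcal S(\mathcal O)$. ∎

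## 4 Sketching Histories

We show that every observer admits short sketches. The difficulty is that an observer reads the entire history, and a guessed value may occur in most events. We therefore fix frequent values exactly and group only the rare ones.

Fix an observer of size $s$ with $k$ variables, two histories $\mathit{pre}$ and $\mathit{post}$, and addresses $a_1,\dots,a_n$. Fix numbers $c\ge1$ and $T\ge cn$.

**Definition 4.1 (Scripts).** A *script* is a tuple of histories $\Gamma=(\alpha,\rho_1,\dots,\rho_n,\omega)$ with $|\alpha|+|\omega|\le T$ and $|\rho_x|\le c$ for all $x$. It defines
$$\mathrm{Pin}(\Gamma)=\{(x,y)\in[n]^2\mid \mathit{pre}.\alpha.\rho_x.\omega.\mathit{post}.\mathtt{free}(a_y)\notin\mathcal S(\mathcal O)\}.$$

Think of $\alpha$ as building a heap, $\rho_x$ as opening source $x$, and $\omega$ as clearing the slots. Let $V=s(|\mathit{pre}|+|\mathit{post}|+2T)+n$.

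**Lemma 4.2 (Sketches).** *There is an absolute constant $C_1\ge1$ such that for every integer $1\le b\le n$ there is a family $\mathcal A$ of subsets of $[n]^2$ with*
$$\log|\mathcal A|\le C_1s^4\,(T/b)\log V$$
*and the following property. For every script $\Gamma$ and every probability distribution $\mu$ on $\mathrm{Pin}(\Gamma)$, some $A\in\mathcal A$ satisfies $A\subseteq\mathrm{Pin}(\Gamma)$ and $\mu(A)\ge(2kb)^{-(k+1)}$.*

*Proof.* Guards test only equalities, so permuting the values preserves acceptance. Identify the values with the natural numbers such that the $a_y$ and the values in $\mathit{pre}$ and $\mathit{post}$ form an initial segment. Given $\Gamma$, apply a permutation that fixes this segment pointwise and moves all values of $\Gamma$ below $V$. This does not change $\mathrm{Pin}(\Gamma)$.

*Classes.* The *weight* of a value is the number of events in $\alpha.\omega$ that mention it. The weights sum to at most $sT$. Scan the values in increasing order and add up their weights. Whenever the sum exceeds $sT/b$, declare the current value a *separator* and reset the sum to zero. There are fewer than $b$ separators. The remaining values form at most $b$ *intervals*, each of weight at most $sT/b$. A *class* is a separator or an interval.

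*Signatures.* Split $[n]$ into $b$ fixed blocks of size at most $\lceil n/b\rceil$. For every $(x,y)\in\mathrm{Pin}(\Gamma)$, choose a valuation under which the observer accepts. The *signature* of the pair records the block of $x$, the class of each variable's value, and which variables have equal values. There are at most $b(2b)^kk^k\le(2kb)^{k+1}$ signatures. Pick one whose pairs have $\mu$-mass at least $(2kb)^{-(k+1)}$. Let $X$ be its block, and let $\Phi$ be the set of all valuations with its classes and equalities.

*The sketch.* We *keep* an event of $\alpha.\omega$ if it mentions a value from one of the intervals in the signature. At most $ksT/b$ events are kept.

On an event that is not kept, every guard has the same truth value under all valuations in $\Phi$. Indeed, the equalities among variables are fixed by the signature. A variable whose class is a separator has a fixed value. A variable whose class is an interval differs from all parameters of the event.

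So every maximal stretch of unkept events in $\alpha$ or $\omega$ induces one relation on the observer's locations, common to all valuations in $\Phi$. Replace each stretch by this relation. The *sketch* consists of the signature, the shortened $\alpha$ and $\omega$, and the $\rho_x$ with $x\in X$.

Let $A$ be the set of pairs $(x,y)$ with $x\in X$ whose history from Definition 4.1 is accepted under some valuation in $\Phi$. Then $A\subseteq\mathrm{Pin}(\Gamma)$, and $A$ contains all pairs with the chosen signature. Moreover, $A$ is determined by the sketch and the data fixed before Definition 4.1. Let $\mathcal A$ consist of all sets obtained in this way.

*Counting.* A class is given by its endpoints, so the signature takes $O(s\log V)$ bits. Since $b\le n$ and $cn\le T$, the rest of the sketch has $O(s^2T/b)$ events, relations, and delimiters. Each takes $O(s^2\log V)$ bits. This gives the bound on $|\mathcal A|$. ∎

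The lemma also holds if guards may compare values with $<$, provided events carry $w$-bit numbers. In that case we skip the permutation, take $V=\max(2^w,s,n)$, and let the signature record the order of the variables. A parameter outside an interval compares in the same way with all values inside it, so the rest of the proof is unchanged. Thus the results below extend to observers that compare time stamps, with any word size $w\ge\log N$ in place of $\log N$.

## 5 Hiding Reachability

We now construct heaps on which sketches must be imprecise. Section 5.1 gives the construction, Section 5.2 combines it with Lemma 4.2, and Section 5.3 derives the lower bounds.

### 5.1 Layered Heaps

We use the Margulis–Gabber–Galil expanders [Hoory et al. 2006, Theorem 8.2]. For every square $n$ there is an 8-regular undirected multigraph on $[n]$ whose normalized adjacency matrix $E$ satisfies
$$\|E-J\|\le 5\sqrt2/8<0.884.$$
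Here $J$ is the matrix with all entries $1/n$, and $\|\cdot\|$ is the spectral norm.

**Definition 5.1 (Layered Heaps).** Let $\pi=(\pi_1,\dots,\pi_d)$ be permutations of $[n]$. The heap $H(\pi)$ has layers $0,\dots,d$, each with vertex set $[n]$. Vertex $u$ of layer $i-1$ points to the eight expander neighbors of $\pi_i(u)$ in layer $i$. A vertex of layer $d$ is a single cell, called a *sink*. Every other vertex is a complete binary tree of seven cells, which has eight outgoing pointers. The roots of the trees in layer $0$ are the *sources*. Finally, a list of $n$ further cells, the *spine*, points to all sinks.

The heap has $m=(7d+2)n$ cells. The snapshot of a source has depth $3d+1$.

Let $u_0,\dots,u_d$ be the random walk that starts in a uniform vertex of layer $0$ and follows a uniform outgoing pointer in each step. Let $\mu_\pi$ be the distribution of $(u_0,u_d)$. It is supported on pairs $(x,y)$ such that source $x$ reaches sink $y$.

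A fixed sparse set of pairs is very unlikely to have much $\mu_\pi$-mass. It is essential that the exponent below does not contain a factor $\delta$. This is what the expanders achieve.

**Lemma 5.2 (Sparse Sets Miss Paths).** *Let $0<\delta\le1$, $d\ge14\log(2/\delta)$, and $A\subseteq[n]^2$ with $|A|\le\delta n^2/(16d)$. For independent uniform permutations,*
$$\Pr_\pi[\mu_\pi(A)\ge\delta]\le d^2\,2^{-t},\qquad\text{where } t=\lfloor n/(128d)\rfloor.$$

*Proof.* Step $i$ of the walk has the doubly stochastic matrix $Q_i(u,u')=E(\pi_i(u),u')$, and $\|Q_i-J\|<0.884$. Define
$$w_i(u,v)=\sum_{(x,y)\in A}(Q_1\cdots Q_{i-1})(x,u)\cdot(EQ_{i+1}\cdots Q_d)(v,y).$$
The function $w_i$ does not depend on $\pi_i$. Double stochasticity gives $\sum_{u,v}w_i(u,v)=|A|$. For fixed $\pi$, the walk satisfies
$$\Pr[(u_0,u_d)\in A\text{ and }u_{i-1}=u]=w_i(u,\pi_i(u))/n.\tag{1}$$

*Step 1: in some layer, the mass is spread out.* Fix $\pi$ with $\mu_\pi(A)\ge\delta$. Choose $\theta\in\{\delta,2\delta,4\delta,\dots\}$ with $\theta\le\mu_\pi(A)<2\theta$. There are at most $d$ candidates for $\theta$.

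Call vertex $u$ of layer $i-1$ *heavy* if $w_i(u,\pi_i(u))>32\theta$. By (1), each of the layers $0,\dots,d-1$ has at most $n/16$ heavy vertices. Let $D_i$ be the diagonal projection onto the heavy vertices of layer $i$. Then $\|D_{i-1}JD_i\|\le1/16$, and hence $\|D_{i-1}Q_iD_i\|<0.95$. The probability that all of $u_0,\dots,u_{d-1}$ are heavy is
$$\tfrac1n\,\mathbf 1^{\top}D_0Q_1D_1\cdots Q_{d-1}D_{d-1}\mathbf 1\le\tfrac1{16}\cdot0.95^{d-1}\le 2^{-d/14}\le\delta/2.$$

So with probability at least $\theta/2$, the walk has its endpoints in $A$ and some $u_{i-1}$ is not heavy. Let $w_{i,\theta}$ be $w_i$ with all entries above $32\theta$ replaced by zero. By (1), some $i$ satisfies
$$\sum_u w_{i,\theta}(u,\pi_i(u))\ge\frac{\theta n}{2d}.\tag{2}$$

*Step 2: spread-out mass is unlikely.* Fix $i$, $\theta$, and all permutations except $\pi_i$. This fixes $w_{i,\theta}$. Let
$$Z=\sum_{v_1,\dots,v_t\text{ distinct}}\ \prod_{j=1}^t w_{i,\theta}(v_j,\pi_i(v_j)).$$
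Any $t$ terms of the sum in (2) add up to at most $32\theta t\le\theta n/(4d)$. So (2) implies $Z\ge(\theta n/(4d))^t$.

On the other hand, $\pi_i$ maps $t$ distinct points to $t$ prescribed points with probability at most $(2/n)^t$, as $t\le n/2$. Hence
$$\mathbb E[Z]\le(2|A|/n)^t\le(\delta n/(8d))^t.$$
By Markov's inequality and $\theta\ge\delta$, event (2) has probability at most $2^{-t}$. A union bound over $i$ and $\theta$ concludes the proof. ∎

### 5.2 Forcing Imprecision

We choose parameters for which there are too few sketches to beat the probability in Lemma 5.2. We allow $q$ scripts per heap, because we will need a cell to be pinned at $q$ points in time.

**Proposition 5.3.** *There is an absolute constant $C_0\geq 1$ with the following property. Consider an observer of size $s$ with $k$ variables, numbers $c\ge1$ and $N\ge2$, and an integer $1\le q\le c+1$. Let $K_0=(sc\log N)^{C_0kq}$ and $K_0\le M\le N$. Then there are $d$ and $n$ with $m=(7d+2)n\le M$ and $2^{3d+1}\le K_0$ for which the following holds.*

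*Fix addresses $a_1,\dots,a_n$ and histories with $|\mathit{pre}|+|\mathit{post}|\le cN$, and let $T=4cm$. For every $\pi$, let $\Gamma_{\pi,1},\dots,\Gamma_{\pi,q}$ be scripts such that $B_\pi=\bigcap_j\mathrm{Pin}(\Gamma_{\pi,j})$ contains the support of $\mu_\pi$. Then, for uniform $\pi$ and $x$,*
$$\mathbb E\,|\{y\mid(x,y)\in B_\pi\}|\ge M/K_0.$$

*Proof.* Let $G=\lceil sc\log N\rceil$. Then $2,s,c,k,q\le G$. For an integer constant $C_2$, set
$$b=G^{C_2},\qquad\delta=b^{-6kq},\qquad d=\lceil14\log(2/\delta)\rceil.$$
We have $d=O(C_2G^3)$ and $\log(10scN)=O(G)$. So a sufficiently large absolute constant $C_2$ ensures
$$b\ge2^{14}\,C_1\,q\,s^4c\,d^2\log(10scN),\tag{3}$$
since the right-hand side is $O(C_2^2G^{13})$. The numbers $2^{3d+1}$, $32db$, and $1024d^2/\delta$ are all $G^{O(kq)}$. Choose $C_0$ such that $K_0$ bounds them.

Let $n$ be the largest square with $8dn\le M$. Then $m\le8dn\le M$ and $n\ge M/(32d)\ge b$. Moreover, $T\le32cdn$ and $V\le10scN$.

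Take $\mathcal A$ from Lemma 4.2, and let $\mathcal A'$ consist of all intersections of $q$ members of $\mathcal A$. By (3),
$$\log|\mathcal A'|\le qC_1s^4\,\frac{32cdn}{b}\log V\le\frac n{512d}.$$

For every $\pi$, some $A\in\mathcal A'$ satisfies $A\subseteq B_\pi$ and $\mu_\pi(A)\ge\delta$. To see this, obtain $A_j$ for $j=1,\dots,q$ by applying Lemma 4.2 to $\Gamma_{\pi,j}$ and to $\mu_\pi$ conditioned on $A_1\cap\dots\cap A_{j-1}$. Each step retains a fraction $(2kb)^{-(k+1)}\ge b^{-6k}$ of the mass. Let $A=A_1\cap\dots\cap A_q$.

The family $\mathcal A'$ does not depend on $\pi$. Apply Lemma 5.2 to each of its members of size at most $\delta n^2/(16d)$. The probability that one of them has $\mu_\pi$-mass at least $\delta$ is at most
$$2^{n/(512d)}\cdot d^2\,2^{-\lfloor n/(128d)\rfloor}\le d^2\,2^{-n/(512d)}\le\tfrac12,$$
where we use $n\ge b\ge2^{14}d^2$. So $|B_\pi|>\delta n^2/(16d)$ with probability at least $1/2$. The expectation in the claim is therefore at least
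$$\frac{\delta n}{32d}\ge\frac{\delta M}{1024d^2}\ge\frac M{K_0}.\qquad∎$$

### 5.3 Lower Bound Results

The writer builds $H(\pi)$ with $m$ `cons` operations. It starts with the sinks, so that their addresses do not depend on $\pi$, and puts every cell into its own slot. It empties the table with $m$ `clear` operations. Let $C=3C_0$.

An observer may allow a free at one moment and forbid it later. To bound all implementations, we must therefore consider every moment at which a sink could be freed. We use a second reader to make sure there are few such moments.

**Theorem 5.4.** *Let $\mathcal O$ be an observer of size $s$ with $k$ variables and independent frees, for instance one that supports elision. Consider a safe instrumentation with overhead $c$ up to length $N\ge2$ whose `close` emits at most $e$ events. Let*
$$K=(sc\log N)^{Ck(e+1)}.$$
*If $N\ge K$, there is a workload of length at most $N$ with two readers such that at most $K$ cells are reachable at its end, and every run leaves at least $N/K$ cells unfreed.*

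*Proof.* We may assume $e\le c$. Apply Proposition 5.3 with $q=e+1$ and $M=\lfloor N/3\rfloor$. This is possible because $K=K_0^3\ge4K_0$ gives $M\ge N/4\ge K_0$. For given $\pi$ and $x$, consider the following workload.

1. The writer builds $H(\pi)$.
2. Reader 2 opens the spine.
3. Reader 1 opens source $x$.
4. The writer clears all slots.
5. Reader 2 closes.

Its length is $2m+3\le N$. At its end, fewer than $2^{3d+1}\le K$ cells are reachable.

Let $\alpha$ be the events of steps 1 and 2, and let $\rho_x$ be those of step 3. For $j=1,\dots,q$, let $\omega_j$ be the events of step 4 followed by the first $j-1$ events of step 5, or by all of them if there are fewer. By Definition 3.2, $\alpha$ and $\omega_j$ do not depend on $x$. Their total length is at most $2cm+2c\le T$. So $\Gamma_{\pi,j}=(\alpha,\rho_1,\dots,\rho_n,\omega_j)$ is a script, with $\mathit{pre}$ and $\mathit{post}$ empty.

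By safety, $\mathrm{Pin}(\Gamma_{\pi,j})$ contains all $(x,y)$ such that $x$ reaches $y$. Proposition 5.3 yields $\pi$ and $x$ for which at least $M/K_0\ge N/K$ sinks are pinned at every point from the start of step 5 on.

No run frees one of these sinks before step 5, because every sink is reachable from its allocation until then. By Lemma 3.4, no run frees one of them later. ∎

For a fixed observer, constant $e$, and polylogarithmic $c$, the number $K$ is polylogarithmic. This is Theorem 2.1. Even $c=N^{o(1)}$ leaves $N^{1-o(1)}$ cells unfreed while $N^{o(1)}$ are reachable. Reference counting would have freed all but the reachable ones. So no observer that supports elision is both implemented by reference counting and strong enough to verify such an instrumentation.

Our second result concerns the cells pinned at the end of a workload. It holds for all observers and scales with the number of readers.

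**Theorem 5.5.** *Let $\mathcal O$ be any observer of size $s$ with $k$ variables, and let $N=3PM$ for positive integers $P$ and $M$. Consider a safe instrumentation with overhead $c$ up to length $N$. If $P>1$, assume that it is forgetful. Let*
$$K=(sc\log N)^{Ck}.$$
*If $M\ge K$, there is a workload of length at most $N$ with $P$ readers such that*

1. *at most $M$ cells are live at any time, and none at the end,*
2. *every snapshot has depth at most $\log K$, and hence fewer than $K$ cells, and*
3. *at least $PM/K$ cells are pinned at the end.*

*Proof.* Apply Proposition 5.3 with $q=1$. The workload has $P$ rounds. In round $j$, the writer builds a heap $H(\pi^j)$, reader $j$ opens its source $x_j$, and the writer clears all slots. No reader closes. The length is $(2m+1)P\le N$, and the first two properties hold.

By forgetfulness, the events of a round do not depend on the choices made in other rounds. Let $T_j$ be the maximum, over $\pi^j$, of the number of writer events in round $j$. One workload attains all these maxima, so $\sum_jT_j\le2cmP$. Hence at least $P/2$ rounds have $T_j\le4cm$.

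Choose all $\pi^j$ and $x_j$ independently and uniformly. Consider a round with $T_j\le4cm$ and condition on the choices in the other rounds. The events before and after round $j$ are then fixed histories $\mathit{pre}$ and $\mathit{post}$ of total length at most $cN$. For each $\pi^j$, the events of building, opening, and clearing form a script. By safety, it satisfies the premise of Proposition 5.3. So in expectation at least $M/K_0$ sinks of round $j$ are pinned at the end. Summing over the rounds gives $PM/(2K_0)\ge PM/K$, and some choice attains this. ∎

If frees are independent, no sequence of frees appended to this trace reclaims one of the pinned cells. Suppose further that a cell is never pinned again once it has stopped being pinned. The observers for hazard pointers and epochs have this property when no cell is retired twice. Then, by Lemma 3.4, no run frees these cells at any time.

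## 6 Tightness

We give three constructions that show where the bounds stop. They are stated in the model of §3, in which operations do not overlap and addresses are not reused. We do not propose them as new concurrent algorithms.

All three observers include the base rule of Meyer and Wolff: a cell may be freed only if it has been retired and not freed since. Unless stated otherwise, the writer retires a cell in the operation in which it stops being live. Operation `close` makes the single call `leave()`. A call of a reader is *current* if that reader has not called `leave` since.

Each further rule forbids $\mathtt{free}(v)$ if certain calls occur in a certain order, and is implemented by a chain of locations. In §6.1 and §6.2, the rules for $v$ ignore frees of other cells, so these observers have independent frees.

### 6.1 Eras and Shortcuts

**Proposition 6.1.** *For all $k\ge2$ and $r\ge1$ there are an observer of size $O(k)$ with $k$ variables and a safe, forgetful instrumentation with overhead $O(2^r)$ such that the following holds. At the end of any workload, every pinned cell is reachable, or was live when a reader opened a snapshot that is still open and has depth more than $(k-2)r+1$.*

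*Proof.* On allocating $a$, the writer calls `born(a)`. It also calls `jump(a,a')` for each of the fewer than $2^{r+1}$ cells $a'$ at distance $1,\dots,r$ from $a$. A reader calls `hold(root)` if its snapshot has depth at most $(k-2)r+1$, and `reserve()` otherwise. The observer forbids $\mathtt{free}(v)$ in two further cases.

- *Eras.* A current `reserve` lies between `born(v)` and `retire(v)`.
- *Shortcuts.* For $z_0=v$ and some $0\le j\le k-2$, the calls $\mathtt{jump}(z_1,z_0),\dots,\mathtt{jump}(z_j,z_{j-1})$ and a current $\mathtt{hold}(z_j)$ occur in this order.

The variables are the reader and $z_0,\dots,z_{k-2}$.

The first rule applies exactly to the retired cells that were live at a current `reserve`. These include all retired cells of that reader's snapshot. The second rule applies exactly to the cells within distance $(k-2)r$ of a held root, that is, to its snapshot. The order of the calls is right because cells point only to older cells. Together with the base rule, this gives safety and the claim. ∎

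For $k=2$ and $r=1$, this is essentially the policy of hazard eras. With $P$ readers and at most $M$ live cells at a time, it pins at most $(P+1)M$ cells. By Theorem 5.5, no fixed observer with a forgetful instrumentation of polylogarithmic overhead improves on this by more than a polylogarithmic factor. This remains true for $P\le M/K$, where no more than $2M$ cells are ever reachable.

For $k\ge3$ and $r=\Theta(\log c)$, snapshots up to depth $\Omega(k\log c)$ pin only their own cells. Conversely, let $s=O(k)$ and $k\log N\le c\le N^{\varepsilon/k}$ for a small constant $\varepsilon>0$. Theorem 5.5 with $P=1$ gives a snapshot of depth $O(k\log c)$ that has at most $N^{O(\varepsilon)}$ cells while $N^{1-O(\varepsilon)}$ cells are pinned. In this range, the depth up to which observers can be exact is therefore $\Theta(k\log c)$.

### 6.2 One Pointer per Cell

The benchmarks of Meyer and Wolff are singly linked. For singly linked snapshots, the obstacle disappears.

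**Proposition 6.2.** *Restrict to workloads in which `right` is always `NULL`. There are an observer with three variables and independent frees and a safe instrumentation with constant overhead such that, at the end of any workload, at most twice as many cells are pinned as are reachable.*

*Proof.* Readers call `hold(root)`, and the writer retires in batches. Let $U$ be the set of unretired cells. If, after a writer operation, more than half of $U$ is not live, the writer makes a *tour* and then retires all cells of $U$ that are not live.

Every cell of $U$ has been live at or after the last tour, and so has the cell it points to. Hence $U$ is a forest in which the parent of a cell is the cell it points to. A tour is a depth-first traversal of this forest that calls `down(a)` on entering $a$ and `up(a)` on leaving it. A batch makes at most five calls per retired cell, so the overhead is constant.

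The observer forbids $\mathtt{free}(v)$ if there is a current `hold(z)` such that $z=v$, or such that later `down(z)` occurs between `down(v)` and the next `up(v)`. In both cases $z$ reaches $v$.

Conversely, let $v$ be a retired cell in the snapshot of a held root $z$. Both cells were live at the `hold`. So a tour has taken place since, and the first such tour visited both. Hence the rule applies, and the instrumentation is safe.

A pinned cell is thus reachable or a cell of $U$ that is not live. The latter do not outnumber the live cells. ∎

### 6.3 Dependent Frees

Theorem 5.4 fails if one free may enable another.

**Proposition 6.3.** *There are an observer with two variables and a safe instrumentation with constant overhead such that every run can be extended by frees until only reachable cells remain.*

*Proof.* Readers call `hold(root)`. On allocating $a$, the writer calls `link(a,a')` for each cell $a'$ that $a$ points to. The observer forbids $\mathtt{free}(v)$ if there is a current `hold(v)`, or if some `link(z,v)` has occurred and $z$ has not been freed. The second variable holds the reader in the first rule and $z$ in the second.

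Safety follows by induction on the run. A reachable cell is live, or is a held root, or is linked from a reachable cell, which has not been freed. In each case its free is forbidden.

An unreachable cell is retired and not held. All cells that point to it are younger and unreachable. So the unreachable cells can be freed from youngest to oldest. ∎

## 7 Related Work

We discuss work on specifying SMR, on its space consumption, and on data structure lower bounds.

*Specifications of SMR.* Gotsman et al. [2013] identified the temporal properties behind hazard pointers and epochs. Meyer and Wolff [2019] express them with the observers of Abdulla et al. [2013], which are close to the variable automata of Grumberg et al. [2010]. Under the name SMR automata, the same language underlies a type system [Meyer and Wolff 2020] and a synthesis method [Meyer et al. 2024]. Our bounds apply to these automata under the same assumptions. Jung et al. [2023] specify SMR in separation logic for interactive proofs, and our bounds do not apply to such specifications. We know of no earlier space lower bound for the class of all observer-specified algorithms.

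*Space consumption.* Hazard eras [Ramalhete and Correia 2017] and interval-based reclamation [Wen et al. 2018] protect cells according to their lifetimes. The first rule in Proposition 6.1 is their idea. Ben-David et al. [2019] reclaim multiversioned functional data structures precisely, and Anderson et al. [2022] show that concurrent reference counting can be fast.

The closest impossibility result is the ERA theorem of Sheffi and Petrank [2023], which states that no scheme is easy to integrate, robust, and widely applicable at once. Robustness counts all retired cells, whether or not a thread can still reach them. Our bounds count cells that no thread can reach, in a data structure that can be reclaimed precisely.

*Data structure lower bounds.* Pătraşcu [2011] shows that exact reachability queries on sparse $n$-vertex graphs need $\Omega(\log n/\log(Sw/n))$ probes into $S$ cells of $w$ bits. Wang and Yin [2014] extend this to nondeterministic probes. These results do not imply ours. An observer reads the whole history, and it may err on one side for far more pairs than are reachable.

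Lemma 4.2 adapts the cell sampling method [Panigrahy et al. 2010; Larsen 2012] to automata. The use of expanding graphs for such bounds also appears in the work of Sommer et al. [2009] on distance oracles. Step 1 of Lemma 5.2 is the expander walk argument of Ajtai et al. [1987], and Step 2 uses the moment method of Schmidt et al. [1995]. The shortcuts in §6.1 form a transitive-closure spanner [Bhattacharyya et al. 2012]. The tours in §6.2 use the classical ancestor test by traversal order [Dietz 1982].

## 8 Conclusion and Future Work

We have shown that specifying reclamation by an observer with elision support has a cost in memory. For a table of immutable snapshots whose readers communicate only through SMR calls, with few calls per operation and constantly many per release, nearly linear memory remains unreclaimed while almost nothing is reachable. Proposition 6.3 locates the cause in a single condition. To cover reference counting on this data structure with such observers and such overhead, a reduction of memory reuse has to allow frees that enable other frees.

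Three questions remain open. We do not know whether the polylogarithmic losses are necessary. We do not know whether Theorem 5.4 survives if `close` may make polylogarithmically many calls. Finally, Theorem 5.5 assumes forgetfulness when there are several readers, and we have not been able to remove this assumption.

## References

- P. A. Abdulla, F. Haziza, L. Holík, B. Jonsson, and A. Rezine. 2013. An Integrated Specification and Verification Technique for Highly Concurrent Data Structures. *TACAS*.
- M. Ajtai, J. Komlós, and E. Szemerédi. 1987. Deterministic Simulation in LOGSPACE. *STOC*.
- D. Anderson, G. E. Blelloch, and Y. Wei. 2022. Turning Manual Concurrent Memory Reclamation into Automatic Reference Counting. *PLDI*. arXiv:2204.05985.
- N. Ben-David, G. E. Blelloch, Y. Sun, and Y. Wei. 2019. Multiversion Concurrency with Bounded Delay and Precise Garbage Collection. *SPAA*. arXiv:1803.08617.
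- A. Bhattacharyya, E. Grigorescu, K. Jung, S. Raskhodnikova, and D. P. Woodruff. 2012. Transitive-Closure Spanners. *SIAM J. Comput.* 41(6).
- P. F. Dietz. 1982. Maintaining Order in a Linked List. *STOC*.
- K. Fraser. 2004. *Practical Lock-Freedom*. PhD thesis, University of Cambridge.
- A. Gotsman, N. Rinetzky, and H. Yang. 2013. Verifying Concurrent Memory Reclamation Algorithms with Grace. *ESOP*.
- O. Grumberg, O. Kupferman, and S. Sheinvald. 2010. Variable Automata over Infinite Alphabets. *LATA*.
- S. Hoory, N. Linial, and A. Wigderson. 2006. Expander Graphs and Their Applications. *Bull. AMS* 43(4).
- J. Jung, J. Lee, J. Choi, J. Kim, S. Park, and J. Kang. 2023. Modular Verification of Safe Memory Reclamation in Concurrent Separation Logic. *PACMPL* 7 (OOPSLA2).
- K. G. Larsen. 2012. Higher Cell Probe Lower Bounds for Evaluating Polynomials. *FOCS*.
- R. Meyer, J. Tepe, and S. Wolff. 2024. Realizability in Semantics-Guided Synthesis Done Eagerly. arXiv:2403.05607.
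- R. Meyer and S. Wolff. 2019. Decoupling Lock-Free Data Structures from Memory Reclamation for Static Analysis. *PACMPL* 3 (POPL). Extended version: arXiv:1810.10807.
- R. Meyer and S. Wolff. 2020. Pointer Life Cycle Types for Lock-Free Data Structures with Memory Reclamation. *PACMPL* 4 (POPL). arXiv:1910.11714.
- M. M. Michael. 2002. Safe Memory Reclamation for Dynamic Lock-Free Objects Using Atomic Reads and Writes. *PODC*.
- R. Panigrahy, K. Talwar, and U. Wieder. 2010. Lower Bounds on Near Neighbor Search via Metric Expansion. *FOCS*. arXiv:1005.0418.
- M. Pătraşcu. 2011. Unifying the Landscape of Cell-Probe Lower Bounds. *SIAM J. Comput.* 40(3). arXiv:1010.3783.
- P. Ramalhete and A. Correia. 2017. Brief Announcement: Hazard Eras – Non-Blocking Memory Reclamation. *SPAA*.
- J. P. Schmidt, A. Siegel, and A. Srinivasan. 1995. Chernoff–Hoeffding Bounds for Applications with Limited Independence. *SIAM J. Discrete Math.* 8(2).
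- G. Sheffi and E. Petrank. 2023. The ERA Theorem for Safe Memory Reclamation. *PODC*. arXiv:2211.04351.
- C. Sommer, E. Verbin, and W. Yu. 2009. Distance Oracles for Sparse Graphs. *FOCS*.
- Y. Wang and Y. Yin. 2014. Certificates in Data Structures. *ICALP*. arXiv:1404.5743.
- H. Wen, J. Izraelevitz, W. Cai, H. A. Beadle, and M. L. Scott. 2018. Interval-Based Memory Reclamation. *PPoPP*.
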